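\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Almost Sure Convergence of Distributed\\
Random Projected Proximal and Subgradient Algorithms}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:}
Iiduka proposed two algorithms with which the users of a time-varying network minimize a sum of nonsmooth convex functions while projecting onto randomly sampled constraints. His main theorems state that all users converge almost surely to one solution. A short proof covering both algorithms is given here. It rests on a single pathwise inequality that keeps the decrease produced by averaging. A path argument shows that the total decrease controls disagreement and infeasibility at once, and a telescoping sum finishes the proof. No martingale convergence theorem, perturbed consensus theorem, or estimate for products of stochastic matrices is needed. The argument also removes the bounded subgradient assumption from the proximal theorem and allows the users' constraint sets to differ.

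\medskip
\noindent{\bf Keywords:} almost sure convergence, distributed optimization, proximity operator, quasi-Fej\'er sequence, random projection, subgradient

\noindent{\bf Mathematics Subject Classification:} 90C15, 90C25
}

\medskip
\hrule

\section{Introduction}\label{sec:1}
In a network without a central server, each user knows only its own objective function and its own constraints, and it exchanges estimates only with its current neighbors. The task of {\em distributed optimization} is to minimize the sum of the objectives subject to all the constraints under these restrictions. When a user has many constraints, even one projection onto their intersection may be too costly, and it is natural to project onto a single randomly sampled constraint.

Two algorithms of this kind were introduced by Iiduka \cite{iiduka} for nonsmooth convex objectives. In each round a user averages the estimates it receives, takes a {\em proximal} step or a {\em subgradient} step, and projects onto a sampled constraint. Theorems 3.1 and 4.1 of \cite{iiduka} assert that, with probability one, the estimates of all users converge to a common solution.

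The closest earlier result is that of Lee and Nedi\'c \cite{lee} for smooth objectives; centralized methods were studied in \cite{nedic,wang}. The proof in \cite{iiduka}, which is the only one known to us for these two theorems, follows the three stages of \cite{lee}. The supermartingale convergence theorem first controls the distance to the feasible set. A perturbed consensus theorem \cite[Theorem 4.2]{ram}, based on the geometric convergence of products of the weight matrices, then controls the disagreement. A second supermartingale gives optimality. This takes five lemmas for the proximal algorithm and four more for the subgradient algorithm. Margellos et al.\ \cite{margellos} treat a related deterministic proximal method, with compact constraint sets and nonincreasing step sizes, and they also rely on matrix products.

The first contribution of this paper is a proof in which the three stages become one. The proofs in \cite{iiduka,lee} use only the fact that averaging does not increase the sum of the squared distances to a solution. We keep the amount by which it decreases (Lemma \ref{lem:1}). Over a window of rounds, the total decrease is then a weighted sum of squared edge lengths of a connected graph whose vertices are the iterates themselves. It therefore bounds both their diameter and, in mean square, their distance to the feasible set (Lemma \ref{lem:2}). Telescoping shows that these errors are square summable (Lemma \ref{lem:3}), and the rest of the proof takes place on a fixed sample path. The only results quoted are the textbook facts in Proposition \ref{prop:facts}.

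The second contribution is that this proof needs less. The proximal theorem holds with no bound on subgradients, and the subgradient theorem needs only a bound that may depend on the sample path. The regularity assumption can be imposed on the network as a whole. Two delicate points of the staged approach also disappear. The perturbed consensus theorem, as stated in \cite[Lemma 6]{lee}, requires nonincreasing step sizes, which the theorems of \cite{iiduka} do not assume. Also, the supermartingale theorem applies to one fixed solution at a time, whereas the limit is random.

The individual devices have precedents. The exact decrease under doubly stochastic averaging, summed over a connectivity window, was used for pure consensus by Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis \cite{noot}. Bounding the distance to an intersection by the steps taken in a window is standard for projection methods \cite{bb}, and the Cauchy--Schwarz inequality along a path is the usual proof of a discrete Poincar\'e inequality \cite{ds}. Errors are absorbed into a telescoped sum of squared steps in \cite{margellos}. Bianchi \cite{bianchi} proves stability of a stochastic proximal method using subgradients only at a solution. Our last step is the classical quasi-Fej\'er argument \cite{combettes}. What is added here is one graph that accounts for averaging, optimization, and random projection together.

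Section \ref{sec:2} lists the facts and assumptions used. Section \ref{sec:3} treats the proximal algorithm and contains the whole argument. Section \ref{sec:4} deduces the result for the subgradient algorithm, and Section \ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}
\subsection{Definitions and propositions}
We work in $\R^d$ with the Euclidean inner product and norm. For a nonempty closed convex set $C$, the point of $C$ nearest to $x$ is $P_C(x)$, and $\dist(x,C):=\|x-P_C(x)\|$. For a convex function $\varphi\colon\R^d\to\R$, the set $\partial\varphi(x)$ consists of the vectors $u$ with $\varphi(y)\geq\varphi(x)+\langle u,y-x\rangle$ for all $y$, and $\prox_\varphi(x)$ is the minimizer of $\varphi+\frac12\|\cdot-x\|^2$.

\begin{prop}\label{prop:facts}
Let $C\subset\R^d$ be nonempty, closed, and convex, and let $\varphi,\varphi_1,\ldots,\varphi_m\colon\R^d\to\R$ be convex.
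\begin{enumerate}
\item[{\em (i)}] {\em \cite[Corollary 10.1.1, Theorem 23.4]{rock}} The function $\varphi$ is continuous, and $\partial\varphi(x)\neq\emptyset$ for every $x$.
\item[{\em (ii)}] {\em \cite[Propositions 12.26 and 12.27]{bc}} The map $\prox_\varphi$ is nonexpansive, and $p=\prox_\varphi(x)$ is equivalent to $x-p\in\partial\varphi(p)$.
\item[{\em (iii)}] {\em \cite[Proposition 4.8]{bc}} For $x\in\R^d$ and $z\in C$,
\[ \|P_C(x)-z\|^2+\|x-P_C(x)\|^2\leq\|x-z\|^2. \]
\item[{\em (iv)}] {\em \cite[Theorems 23.8 and 27.4]{rock}} If $\hat x$ minimizes $\sum_i\varphi_i$ over $C$, then there are $u_i\in\partial\varphi_i(\hat x)$ such that $\sum_i\langle u_i,z-\hat x\rangle\geq0$ for all $z\in C$.
\end{enumerate}
\end{prop}

\subsection{Main problem and assumptions}
The users form the set $V:=\{1,\ldots,m\}$. User $i$ holds a function $f_i\colon\R^d\to\R$ and finitely many sets $X_i^j\subset\R^d$ $(j\in I_i)$, whose intersection is $X_i$.

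\begin{prob}\label{prob:1}
Minimize $f:=\sum_{i\in V}f_i$ over $X:=\bigcap_{i\in V}X_i$.
\end{prob}

Write $f^\star$ for the optimal value and $X^\star$ for the set of solutions.

\begin{assum}\label{as:1}
Each $f_i$ is convex, each $X_i^j$ is closed and convex, and $X^\star\neq\emptyset$.
\end{assum}

The links at time $k$ form a set $E(k)\subset V\times V$. User $i$ hears from the users in $N_i(k):=\{i\}\cup\{j\colon(i,j)\in E(k)\}$.

\begin{assum}\label{as:2}
For some integer $Q\geq1$, all the graphs $(V,\bigcup_{l=0}^{Q-1}E(k+l))$, $k\geq0$, are strongly connected.
\end{assum}

User $i$ starts from a possibly random point $x_i(0)$ and samples an index $\Omega_i(k)\in I_i$ at time $k$.

\begin{assum}\label{as:3}
There is a filtration $(\mathcal F_k)_{k\geq0}$ such that each $x_i(0)$ is $\mathcal F_0$-measurable and each $\Omega_i(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.
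\end{assum}

\begin{assum}\label{as:4}
For some $c>0$,
\[
\dist(x,X)^2\leq c\sum_{i\in V}\Ex\Big[\dist\big(x,X_i^{\Omega_i(k)}\big)^2\Big]\qquad(x\in\R^d,\ k\geq0).
\]
\end{assum}

\begin{assum}\label{as:5}
All row sums and column sums of the weight matrices $(w_{ij}(k))_{i,j\in V}$ equal $1$. For some $w\in(0,1)$, we have $w_{ij}(k)\geq w$ if $j\in N_i(k)$, and $w_{ij}(k)=0$ otherwise. The step sizes $\alpha_k>0$ satisfy
\[
\text{{\em (C1)} }\sum_{k=0}^\infty\alpha_k=\infty,\qquad
\text{{\em (C2)} }A:=\sum_{k=0}^\infty\alpha_k^2<\infty.
\]
\end{assum}

Each of these assumptions follows from its counterpart in \cite{iiduka}, so the theorems below contain those of \cite{iiduka}. There are four differences.
\begin{itemize}
\item Condition (A3) of \cite{iiduka}, that $\partial f_i$ is bounded on $X_i$, is omitted.
\item Assumption \ref{as:2} has a union of edge sets, as in \cite{lee}. The version printed in \cite{iiduka} has an intersection and is stronger.
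\item In \cite{iiduka} the samples are independent, identically distributed in time, and independent of the initial points. Assumption \ref{as:3} then holds with $\mathcal F_k$ generated by the initial points and the samples drawn before time $k$.
\item In \cite{iiduka,lee} the inequality of Assumption \ref{as:4} is required for each $i$ separately, without the sum. Taking $x\in X_i$ shows that this forces $X_i=X$. The summed version does not.
\end{itemize}

\section{Distributed random projected proximal algorithm}\label{sec:3}
We begin with Algorithm 3.1 of \cite{iiduka}.

\begin{algo}\label{algo:prox}
For $k=0,1,\ldots$, each user $i\in V$ computes
\begin{align}
v_i(k)&:=\sum_{j\in V}w_{ij}(k)x_j(k),\label{eq:v}\\
x_i(k+1)&:=P_{X_i^{\Omega_i(k)}}\big(\prox_{\alpha_kf_i}(v_i(k))\big).\nonumber
\end{align}
\end{algo}

\begin{thm}\label{thm:prox}
Let Assumptions \ref{as:1}--\ref{as:5} hold. For Algorithm \ref{algo:prox}, there is a random point $x^\star\in X^\star$ such that, almost surely, $x_i(k)\to x^\star$ for every $i\in V$.
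\end{thm}

\subsection{Proof of Theorem \ref{thm:prox}}
To cover both algorithms at once, we also allow subgradient steps with bounded subgradients. Fix a constant $L\geq0$. Call a process {\em admissible} if each $x_i(k)$ is $\mathcal F_k$-measurable and, with $v_i(k)$ as in \eqref{eq:v},
\[
x_i(k+1)=P_{X_i^{\Omega_i(k)}}(p_i(k)),\qquad
p_i(k)=v_i(k)-\alpha_kg_i(k),\qquad
g_i(k)\in\partial f_i(y_i(k)),
\]
where the random vectors $g_i(k)$ and $y_i(k)$ satisfy, at each outcome, either
\[
\text{(P)}\quad y_i(k)=p_i(k),\qquad\text{or}\qquad
\text{(S)}\quad y_i(k)=v_i(k)\ \text{ and }\ \|g_i(k)\|\leq L.
\]
By Proposition \ref{prop:facts}(ii), a step of type (P) is exactly the step $p_i(k)=\prox_{\alpha_kf_i}(v_i(k))$. Thus Theorem \ref{thm:prox} is a case of the next statement.

\begin{prop}\label{prop:main}
Under Assumptions \ref{as:1}--\ref{as:5}, the conclusion of Theorem \ref{thm:prox} holds for every admissible process.
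\end{prop}

For the rest of this section these assumptions are in force and an admissible process is given. Fix $\hat x\in X^\star$, take $u_i\in\partial f_i(\hat x)$ from Proposition \ref{prop:facts}(iv) with $C=X$, and put $M:=\sum_i\|u_i\|$. Let $z_k:=P_X(x_1(k))$, and define
\begin{align*}
\Phi_k(z)&:=\sum_i\|x_i(k)-z\|^2,\\
D_k&:=\sum_{i,j}w_{ij}(k)\|x_j(k)-p_i(k)\|^2+\sum_i\|p_i(k)-x_i(k+1)\|^2,\\
r_k&:=\max_i\max\big\{\|x_i(k)-z_k\|,\ \|p_i(k)-z_k\|\big\},\\
h_k&:=\sum_if_i(y_i(k))-f^\star+Mr_k.
\end{align*}
The radius $r_k$ measures disagreement and infeasibility together. Since $v_i(k)$ is a convex combination of the $x_j(k)$, we have $\|y_i(k)-z_k\|\leq r_k$ for both types of step.

The first lemma is the basic inequality. It involves no expectation.

\begin{lem}\label{lem:1}
For all $k\geq0$ and $z\in X^\star$, we have $h_k\geq0$ and
\begin{equation}\label{eq:key}
\Phi_{k+1}(z)+D_k+2\alpha_kh_k\leq\Phi_k(z)+\varepsilon_k,
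\qquad\text{where }\varepsilon_k:=2M\alpha_kr_k+2mL^2\alpha_k^2.
\end{equation}
\end{lem}

\begin{proof}
We omit the argument $k$ and write $x_i^+$ for $x_i(k+1)$. Since $z_k\in X$, the choice of the $u_i$ gives
\[
\sum_if_i(y_i)-f^\star\geq\sum_i\langle u_i,y_i-\hat x\rangle\geq\sum_i\langle u_i,y_i-z_k\rangle\geq-Mr_k,
\]
so $h_k\geq0$. Next, expand $\|(x_j-p_i)+(p_i-z)\|^2$ and average over $j$ with the weights $w_{ij}$. As $v_i-p_i=\alpha_kg_i$, this gives the identity
\begin{equation}\label{eq:id}
\sum_jw_{ij}\|x_j-z\|^2=\sum_jw_{ij}\|x_j-p_i\|^2+\|p_i-z\|^2+2\alpha_k\langle g_i,p_i-z\rangle.
\end{equation}
Proposition \ref{prop:facts}(iii) gives $\|p_i-z\|^2\geq\|p_i-x_i^+\|^2+\|x_i^+-z\|^2$. Moreover,
\[
\langle g_i,p_i-z\rangle=\langle g_i,y_i-z\rangle+\langle g_i,p_i-y_i\rangle\geq f_i(y_i)-f_i(z)-\alpha_kL^2,
\]
because $\langle g_i,p_i-y_i\rangle$ equals $0$ in case (P) and $-\alpha_k\|g_i\|^2$ in case (S). Insert these two bounds in \eqref{eq:id} and sum over $i$. The column sums are $1$ and $f(z)=f^\star$, so
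\[
\Phi_k(z)\geq D_k+\Phi_{k+1}(z)+2\alpha_k(h_k-Mr_k)-2mL^2\alpha_k^2.\qedhere
\]
\end{proof}

The second lemma bounds the radius by the recent values of $D_l$. It is the only place where connectivity and regularity are used.

\begin{lem}\label{lem:2}
Let $K:=2(1+cm)\,m(2Q+1)/w$. For all $k\geq Q$,
\[
\Ex[r_k^2]\leq K\sum_{l=k-Q+1}^{k}\Ex[D_l].
\]
\end{lem}

\begin{proof}
Put $s:=k-Q+1$. Consider the $m(2Q+1)$ labeled points
\begin{equation}\label{eq:chain}
x_i(s),\ p_i(s),\ x_i(s+1),\ \ldots,\ p_i(k),\ x_i(k+1)\qquad(i\in V),
\end{equation}
and let $\delta$ be the largest distance between two of them. Make them the vertices of an undirected graph: for $s\leq l\leq k$, join $p_i(l)$ to $x_i(l+1)$ and to each $x_j(l)$ with $j\in N_i(l)$. The squared length of each edge appears as its own term of $\sum_{l=s}^kD_l$, with coefficient at least $w$.

This graph is connected. Indeed, $i\in N_i(l)$, so the points \eqref{eq:chain} of any one user form a path, and Assumption \ref{as:2} connects these $m$ paths. Any two vertices are therefore joined by a path with fewer than $m(2Q+1)$ edges, none repeated. The triangle and Cauchy--Schwarz inequalities along this path give
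\begin{equation}\label{eq:diam}
\delta^2\leq\frac{m(2Q+1)}{w}\sum_{l=s}^kD_l.
\end{equation}

Since $x_i(k+1)\in X_i^{\Omega_i(k)}$, we have $\dist(x_1(k),X_i^{\Omega_i(k)})\leq\delta$ for every $i$. Each $\Omega_i(k)$ is independent of $x_1(k)$, so Assumption \ref{as:4} yields
\[
\Ex\big[\dist(x_1(k),X)^2\big]\leq c\sum_i\Ex\Big[\dist\big(x_1(k),X_i^{\Omega_i(k)}\big)^2\Big]\leq cm\,\Ex[\delta^2].
\]
Finally, $r_k\leq\delta+\dist(x_1(k),X)$. Hence $\Ex[r_k^2]\leq2(1+cm)\Ex[\delta^2]$, and \eqref{eq:diam} gives the claim.
\end{proof}

In \eqref{eq:key} the gain is thus quadratic in the radius, while the loss is only linear in it. This has the following consequence.

\begin{lem}\label{lem:3}
Almost surely, $\sum_{k=0}^\infty r_k^2<\infty$.
\end{lem}

\begin{proof}
We may assume that the initial points are bounded. Indeed, the events $\{\Phi_0(\hat x)\leq n\}\in\mathcal F_0$ exhaust the probability space, and conditioning on one of positive probability changes neither the law of $\Omega_i(k)$ nor its independence of $\mathcal F_k$. By induction and Proposition \ref{prop:facts}(ii) and (iii), each of $x_i(k)$, $p_i(k)$, and $z_k$ is then a bounded random vector. So $R_N:=\sum_{k=0}^N\Ex[r_k^2]$ is finite for each $N$.

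Sum \eqref{eq:key} with $z=\hat x$ over $0\leq k\leq N$, use $h_k\geq0$, and take expectations. By the Cauchy--Schwarz inequality and (C2),
\[
\sum_{k=0}^N\Ex[D_k]\leq\Ex[\Phi_0(\hat x)]+2mL^2A+2M\sqrt{AR_N}.
\]
Each $D_l$ occurs in at most $Q$ of the windows in Lemma \ref{lem:2}. Hence, for $N\geq Q$,
\[
R_N\leq R_{Q-1}+KQ\sum_{k=0}^N\Ex[D_k]\leq a+b\sqrt{R_N},
\]
with finite constants $a$ and $b$ independent of $N$. It follows that $R_N\leq2a+b^2$. By monotone convergence, $\sum_kr_k^2$ has finite expectation.
\end{proof}

What remains is deterministic.

\begin{proof}[Proof of Proposition \ref{prop:main} and Theorem \ref{thm:prox}]
Fix an outcome at which $\sum_kr_k^2<\infty$. Then $r_k\to0$, and $\sum_k\varepsilon_k<\infty$ by (C2) and the Cauchy--Schwarz inequality. Summing \eqref{eq:key} with $z=\hat x$ shows that the iterates are bounded and that $\sum_k\alpha_kh_k<\infty$. Since $h_k\geq0$, (C1) gives $\liminf_kh_k=0$.

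Choose $k_n\to\infty$ such that $h_{k_n}\to0$ and $x_1(k_n)$ converges, say to $x^\star$. Because $r_k\to0$, the points $z_{k_n}$, $x_i(k_n)$, and $y_i(k_n)$ all tend to $x^\star$. As $X$ is closed, $x^\star\in X$. As the $f_i$ are continuous, $f(x^\star)-f^\star=\lim_nh_{k_n}=0$. Thus $x^\star\in X^\star$.

At our outcome, \eqref{eq:key} holds for every solution, and in particular for $z=x^\star$. Therefore
\[
\sup_{k\geq k_n}\Phi_k(x^\star)\leq\Phi_{k_n}(x^\star)+\sum_{k\geq k_n}\varepsilon_k\longrightarrow0\qquad(n\to\infty),
\]
that is, $x_i(k)\to x^\star$ for every $i$. Being an almost sure limit of random vectors, $x^\star$ is a random vector.
\end{proof}

\section{Distributed random projected subgradient algorithm}\label{sec:4}
We turn to Algorithm 4.1 of \cite{iiduka}.

\begin{algo}\label{algo:sub}
For $k=0,1,\ldots$, each user $i\in V$ forms $v_i(k)$ by \eqref{eq:v}, chooses $g_i(k)\in\partial f_i(v_i(k))$, and computes
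\[
x_i(k+1):=P_{X_i^{\Omega_i(k)}}\big(v_i(k)-\alpha_kg_i(k)\big).
\]
\end{algo}

As is implicit in \cite{iiduka}, the choice of subgradient does not depend on future samples; precisely, $g_i(k)$ is $\mathcal F_{k+1}$-measurable.

\begin{thm}\label{thm:sub}
Let Assumptions \ref{as:1}--\ref{as:5} hold. For Algorithm \ref{algo:sub}, there is a random point $x^\star\in X^\star$ such that $x_i(k)\to x^\star$ for every $i\in V$, almost surely on the event
\[
B:=\Big\{\sup_{i\in V,\ k\geq0}\|g_i(k)\|<\infty\Big\}.
\]
\end{thm}

Theorem 4.1 of \cite{iiduka} is stated under a condition (A3)$'$ that includes $\sup_k\|g_i(k)\|\leq C_i<\infty$ for each $i$. In that case $B$ has probability one, and that theorem follows.

\subsection{Proof of Theorem \ref{thm:sub}}
\begin{proof}
If all $\|g_i(k)\|$ are bounded by a constant $L$, the process is admissible, with every step of type (S), and Proposition \ref{prop:main} applies.

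In general, fix an integer $L\geq1$, and let $T_L\leq\infty$ be the first $k$ with $\max_i\|g_i(k)\|>L$. Using the same samples, follow Algorithm \ref{algo:sub} in the rounds $k<T_L$ and Algorithm \ref{algo:prox} in the rounds $k\geq T_L$. Since $\{T_L\leq k\}\in\mathcal F_{k+1}$, this process is admissible, so its iterates converge almost surely to a common point of $X^\star$. On $\{T_L=\infty\}$ it coincides with Algorithm \ref{algo:sub}, and $B=\bigcup_{L\geq1}\{T_L=\infty\}$.
\end{proof}

\section{Conclusion and future work}\label{sec:5}
Both convergence theorems of \cite{iiduka} follow from the pathwise inequality \eqref{eq:key} and the diameter bound \eqref{eq:diam}. Once the decrease due to averaging is kept, feasibility and consensus need no separate analyses, and the proximal algorithm needs no bound on subgradients.

The column sums of the weight matrices were used only to add up the identities \eqref{eq:id}. It would be interesting to know whether an equally short argument applies to methods designed for networks in which doubly stochastic weights are not available.

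\end{document}
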